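# Estimating the Cost of a Backtrack Tree with Nearly Optimal Work under Knuth's Ratio Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knuth estimates the total cost of a tree of height $n$ by a random walk from the root. If the branching probabilities at each node are proportional to the subtree costs to within a factor $\alpha$, he bounds the relative variance by $\beta^n-1$, where $\beta=(\alpha+1)^2/(4\alpha)$. Under the same hypothesis, with nonnegative costs and with $\alpha>1$ fixed and known, we give an unbiased estimate of relative variance at most $\varepsilon^2$ that takes $n^{O(1)}\rho^n/\varepsilon^2$ steps on the average, where $\rho=(\alpha^{1/4}+\alpha^{-1/4})/2<\beta^{1/4}$. We also determine the number of steps needed to come within any factor $F\ge2$. Both bounds are optimal among all algorithms, up to a factor polynomial in $n$, in the worst case over trees of unrestricted degree.

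---

Before starting a long backtrack search, one would like to know whether it will ever finish. Knuth [10] follows one random path down the search tree $T$ and divides the cost of each node on the path by the probability of reaching it. His Theorem 1 says that the sum $C$ of these quotients has mean $\mathrm{cost}(T)$, and his Theorem 3 says how reliable $C$ is. Suppose that at every node the subtrees $T_1,\dots,T_d$ are entered with probabilities $p(1),\dots,p(d)$ satisfying

$$\frac{\mathrm{cost}(T_j)}{p(j)}\le\alpha\,\frac{\mathrm{cost}(T_i)}{p(i)}\qquad\text{for all }i,j.\tag{1}$$

Then $\mathrm{var}(C)\le(\beta^n-1)\,\mathrm{cost}(T)^2$ for a tree of height $n$, so about $\beta^n/\varepsilon^2$ walks give relative error $\varepsilon$.

The variance overstates the number of walks needed. Chatterjee and Diaconis [2] showed that this number is governed by a Kullback–Leibler divergence, and Block and Shetty [1] have characterized what any estimator can do with independent samples. Under (1) the divergence is at most $n\ln\kappa$, where $\kappa=(\alpha-1)\alpha^{1/(\alpha-1)}/(e\ln\alpha)$. This leads to $\kappa^{n+o(n)}$ walks for fixed accuracy, the best rate under (1) that we know of in the literature.

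We shall see that adaptive exploration does exponentially better. Let the costs be nonnegative, let $\alpha>1$ be fixed and known, and put

$$\rho=\tfrac12\bigl(\alpha^{1/4}+\alpha^{-1/4}\bigr).\tag{2}$$

Theorem 1 below gives an unbiased estimate of relative variance at most $\varepsilon^2$ in $n^{O(1)}\rho^n/\varepsilon^2$ expected steps. We always have $\rho<\kappa^{1/2}$ and $\rho<\beta^{1/4}$.

| $\alpha$ | $\beta$, from [10] | $\kappa$, from [2] | $\rho$ |
|---|---|---|---|
| 2 | 1.125 | 1.061 | 1.015 |
| 4 | 1.563 | 1.264 | 1.061 |
| 16 | 4.516 | 2.394 | 1.250 |

Often only an order of magnitude is wanted. Define $\Phi$ on $[0,1]$ by $\Phi(0)=\Phi(1)=0$ and

$$e^{\Phi(s)}=\frac1{\alpha-1}\Bigl(\frac{\alpha-\alpha^s}{1-s}\Bigr)^{1-s}\Bigl(\frac{\alpha^s-1}{s}\Bigr)^{s},\tag{3}$$

and let

$$M_n(F)=\max_{0\le s\le1/2}F^{-s}e^{-n\Phi(s)}.\tag{4}$$

Theorem 2 locates $\mathrm{cost}(T)$ within any factor $F\ge2$ in $n^{O(1)}M_n(F)$ expected steps. Theorem 3 shows that, when the degrees are unrestricted, no algorithm improves either bound by more than the polynomial factor.

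The idea of following several branches at once goes back to Purdom [11] and Chen [3]; see also [8, 13, 16]. Stockmeyer [15] proved exponential lower bounds for estimating unrestricted trees. Sinclair and Jerrum [14] showed that rough values for all the *absolute* subtree costs can be turned into accurate ones, and this principle has recently been developed for language models [6, 12]. Condition (1) supplies only ratios between siblings, whose errors compound from level to level. Under a different local hypothesis, Zhu and Lu [17] obtain exponential upper and lower bounds for sampling, with different exponents.

Several of our tools are borrowed. Algorithm G is a version of Grassberger's pruning and enrichment [7], used in the spirit of [14]. The quantity (3) is the generalized Kantorovich constant [5], and $\ln\rho$ is a Chernoff information [4]. Following branching particles along a corridor is a standard device in probability; see Kesten [9]. What is new is a search that manufactures the rough absolute values at the optimal rate.

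Section 1 explains by an example where $\rho$ comes from, and Section 2 sets up the general problem. Section 3 turns rough estimates into accurate ones, Section 4 describes the search, and Section 5 puts the two together. The lower bounds are proved in Section 6, and Section 7 records some limitations.

## 1. An introductory example.

Take a complete ternary tree of height $n$, with uniform probabilities and with costs only at the terminal nodes. At each nonterminal node, secretly mark one successor. Let $L$ be the product, along a path, of a factor $2$ for each marked node and $\frac12$ for each unmarked node below the root. If the terminal costs are $L$, then (1) holds with $\alpha=4$, and the average terminal cost is $1$.

A random walk meets about $n/3$ marks. Most of the cost lies on paths with about $2n/3$ marks, which a walk finds once in roughly $2^{n/3}\approx1.26^n$ tries. This is why averaging is slow. But $n/2$ marks already make $L=1$, and they turn up once in roughly $(3/\sqrt8)^n\approx1.06^n$ tries.

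Now change the terminal costs to $\max(1,L)$. The total nearly doubles. Yet every path with at most $n/2$ marks looks just as it would if all terminal costs were $1$, so about $1.06^n$ tries are needed to notice anything.

To reach this rate on every tree, we shall search only for paths along which the value of the subtree roughly holds its own. Such paths are common enough, but some of them are false leads. We expose the false leads by estimating smaller subtrees accurately, and we arrange to do so rarely enough that the recursion pays for itself.

## 2. The general problem.

Let $T$ be a finite rooted tree of height at most $n$, with node costs $c(t)\ge0$ whose sum $\mathrm{cost}(T)$ is positive. Each nonterminal node has fixed positive probabilities on its successors, satisfying (1). A *move* draws a random successor of a node already reached, and reveals its cost and its probability. The *work* of an algorithm is its number of moves.

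The numbers $n\ge2$ and $\alpha>1$ are known, and $\lambda=\ln\alpha$. Constants, including those in $O$-notation, depend only on $\alpha$. By appending chains of nodes of cost zero, we may assume that all terminal nodes are on level $n$, and that $n$ exceeds any given constant. A node on level $k$ has *height* $n-k$.

Let $P(t)$ be the probability that a walk from the root reaches $t$, let $T_t$ be the subtree at $t$, and define the *value*

$$h(t)=\sum_{u\text{ a proper ancestor of }t}\frac{c(u)}{P(u)}+\frac{\mathrm{cost}(T_t)}{P(t)}.\tag{5}$$

The value of the root is $\mathrm{cost}(T)$. The value of a terminal node is Knuth's estimate $C$, and it is known on arrival there.

Call a positive random variable $X$ *admissible* if $EX=1$ and $\max X\le\alpha\min X$. In that case $1/\alpha\le X\le\alpha$. If $t'$ is a random successor of $t$, then $h(t')/h(t)$ is admissible. The mean is immediate from (5), and the bound on the ratio follows from (1), because siblings share the same nonnegative sum in (5). Our algorithms use nothing else about the tree.

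Put $\psi(u)=\ln\bigl(\sinh(\lambda u/2)/(\lambda u/2)\bigr)$. This function is even and convex, and $0<\psi'(u)<\lambda/2$ for $u>0$. Formula (3) can be rewritten as

$$\Phi(s)=s\psi(s)+(1-s)\psi(1-s)-\psi(1).\tag{6}$$

Hence $\Phi$ is symmetric about $\frac12$, with $\Phi(\frac12)=-\ln\rho$ and $-\Phi'(0)=\psi(1)+\psi'(1)=\ln\kappa\le\lambda$. Since $(u\psi(u))''\ge2\psi'(u)$ for $u\ge0$, we have $\Phi''\ge2\psi'(\frac12)$ throughout $[0,1]$.

With each $s\in[0,\frac12]$ we associate

$$g=-\Phi'(s),\qquad\gamma=-\Phi(s)-sg=\max_{0\le u\le1}\bigl(-\Phi(u)-ug\bigr).$$

Taking $u=0$ and $u=\frac12$ in the maximum, we find that

$$0\le g\le\lambda,\qquad0\le\gamma\le\ln\rho\le\gamma+g/2.\tag{7}$$

The main case is $s=\frac12$, where $g=0$ and $\gamma=\ln\rho$. The other values of $s$ are needed only for Theorems 2 and 3.

**Lemma 1.** (a) *For $0\le s\le1$, the minimum of $EX^s$ over admissible $X$ is $e^{\Phi(s)}$. It is attained by a variable with two values in the ratio $\alpha$.*

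(b) *Let $\sigma=\psi'(\frac12)/16$. If $X$ is admissible, $0\le s\le\frac12$, and $-s\le d\le2$, then*

$$E(e^gX)^{s+d}\ge\exp(-\gamma+\sigma d^2).\tag{8}$$

*In particular, $\gamma\ge\sigma s^2$.*

**Proof.** (a) We may assume that $0<s<1$. If $X$ lies in $[a,\alpha a]$, the chord inequality for a concave function gives

$$EX^s\ge\frac{a^s(\alpha-\alpha^s)+a^{s-1}(\alpha^s-1)}{\alpha-1},$$

with equality when $X$ takes only the values $a$ and $\alpha a$. The right side is convex in $\ln a$ and equals $1$ at $a=1/\alpha$ and at $a=1$, so its minimum occurs between these points. By the weighted inequality of arithmetic and geometric means, the minimum is (3).

(b) The function $\Phi(u)+ug$ has minimum $-\gamma$ at $u=s$, so its value at $s+d\le1$ is at least $-\gamma+16\sigma d^2$. Together with (a), this proves (8) when $s+d\le1$. If $s+d>1$, Jensen's inequality shows that the left side of (8) is at least $e^g=e^{\Phi(1)+g}$. This is at least $\exp(-\gamma+16\sigma(1-s)^2)$, and $16(1-s)^2\ge4\ge d^2$. The last assertion is the case $d=-s$. ∎

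## 3. From rough estimates to accurate ones.

Let $K,Q\ge1$ be numbers to be fixed later; both will be polynomially bounded in $n$. A *guide for height $m$* is a randomized procedure which, at any node $t$ of that height, makes at most $Q\rho^m$ moves and returns a number $\hat h>0$ with

$$E\hat h\le h(t),\qquad E(1/\hat h)\le K/h(t).\tag{9}$$

Given guides, Algorithm G estimates the value of a node $v$ with a prescribed tolerance $\eta>0$. Here and later, every call of a procedure uses fresh random numbers.

**Step G1.** [Initialize.] Set $\eta_0\leftarrow\eta/(\alpha nK)$ and $Z\leftarrow0$. Put one token of weight $1$ on $v$.

**Step G2.** [Take a token.] If no tokens remain, stop with answer $Z$. Otherwise remove one, say of weight $w$ at node $t$. If $t$ is terminal, add $wh(t)$ to $Z$ and repeat this step.

**Step G3.** [Split.] Obtain $\hat h$ from the guide at $t$. Make a Poisson number of independent moves from $t$, with mean $w\hat h/\eta_0$. For each move, put a token of weight $\eta_0/\hat h$ on the node reached. Return to G2.

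**Lemma 2.** *Suppose that $v$ has height $m$ and that guides exist for heights $1,\dots,m$. Then $EZ=h(v)$ and $\mathrm{var}(Z)\le\eta h(v)$, and the expected work is at most*

$$2Q\rho^m\bigl(1+\alpha n^2Kh(v)/\eta\bigr).\tag{10}$$

**Proof.** Let $Z_j$ be the sum of weight times value over the tokens of generation $j$, so that $Z_0=h(v)$ and $Z_m=Z$. Given $\hat h$, the offspring of a token of weight $w$ at $t$ contribute a sum with mean $wh(t)$ and variance

$$(w\eta_0/\hat h)\,Eh(t')^2\le\alpha w\eta_0h(t)^2/\hat h.$$

Averaging over $\hat h$, the mean is unchanged and the variance is at most $\alpha K\eta_0wh(t)$. Different tokens act independently. Hence $(Z_j)$ is a martingale, and each of its $m\le n$ increments has variance at most $\alpha K\eta_0h(v)=\eta h(v)/n$.

By (9), the same token has at most $wh(t)/\eta_0$ offspring on the average. So each generation after the initial token has expected size at most $h(v)/\eta_0$. Each token accounts for at most one move and one call of a guide, which gives (10). ∎

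To *filter* a node $t$ at threshold $\theta$, run Algorithm G on $t$ with $\eta=\theta$, and accept with probability $Z/(Z+\theta)$. Then

$$\frac{h(t)}{h(t)+2\theta}\le\Pr(\text{accept})\le\frac{h(t)}\theta.\tag{11}$$

The upper bound follows from $EZ=h(t)$. For the lower bound, the Cauchy–Schwarz inequality gives $(EZ)^2\le E[Z/(Z+\theta)]\,E[Z(Z+\theta)]$, and the last factor is at most $h(t)(h(t)+2\theta)$. Filtering a terminal node takes no moves.

## 4. Searching along a corridor.

We now fix all constants except $Q$. Let $R=2\lambda+28$, and let $\nu=\lceil\max(4R,8R^2/\sigma)\rceil$. Writing $H_n$ for the $n$th harmonic number, put

$$\begin{gathered}B=98/\sigma+14\nu+16R^2\nu,\qquad D=2\nu+10,\qquad J=n^{2\nu+2},\\ \ell=\lceil8B(6BH_n+4+D\ln n)\rceil,\qquad K=48J\alpha^\ell.\end{gathered}\tag{12}$$

Thus $\ell=O(\log n)$ and $K=n^{O(1)}$.

The search is given a parameter $s\in[0,\frac12]$, a node $v$ of height $m>\ell$, and a trial value $\tau>0$. It should succeed with reasonable probability if $h(v)$ is close to $\tau$. It should fail, cheaply, if the ratio

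$$\omega=e^{gm}h(v)/\tau$$

is small. Throughout this section we assume that guides exist for heights $1,\dots,m-\ell$.

The *depth* $k$ of a node is measured from $v$. Define

$$\begin{aligned}a_k&=1+\sqrt{\min(k,m-k)}+\min(k,\ell)/(4B),&\Delta_k&=a_{k+1}-a_k,\\ \delta_k&=B(\Delta_k^2+a_k^{-2}),&r_k&=\exp(\gamma+14s\Delta_k+\delta_k+4/n),\\ \theta_k&=\tau\exp\bigl(8a_k-g(m+k)/2\bigr),&q_k&=\exp\bigl(-8a_k-g(m-k)/2\bigr).\end{aligned}\tag{13}$$

Notice that $|\Delta_k|\le2$ and $h(v)/\theta_k=\omega q_k$. Algorithm S, applied to a node $t$ of depth $k$, either succeeds or fails. The *search* consists of applying it to $v$.

**Step S1.** [Branch.] If $k<m$, make a Poisson number of independent moves from $t$, with mean $r_k$. For each move, apply Algorithm S to the node reached. Flag $t$ if any of these calls succeeds.

**Step S2.** [Near the top?] If $k<\ell$, stop, succeeding if and only if $t$ is flagged.

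**Step S3.** [Spot check.] If $k=m$, flag $t$. Otherwise, if $t$ is not yet flagged, flag it with probability $q_k$.

**Step S4.** [Filter.] If $t$ is not flagged, fail. Otherwise filter $t$ at threshold $\theta_k$, and succeed if and only if it is accepted.

A flag belongs to a single call; different calls at the same node are independent.

The expected number of calls at depth $k$ is $N_k=r_0\cdots r_{k-1}$, and the expected sum of the values of their nodes is $N_kh(v)$. We need two bounds on $N_k$.

Since $(\sqrt{j+1}-\sqrt j)^2\le1/(j+1)$, we have $\sum_{k<m}\Delta_k^2\le4H_n+\ell/(8B^2)$. Also $\sum_{k<m}a_k^{-2}\le2H_n$. Therefore

$$N_k\le\exp(\gamma k+14sa_k+\Lambda),\qquad\text{where }\Lambda=\ell/(8B)+6BH_n+4.$$

For $k\ge\ell$ we have $a_k\ge\ell/(4B)$, and hence $\Lambda-a_k\le-D\ln n$. Using $14s\le7$ and then (7), we obtain

$$N_kq_k\le n^{-D}e^{\gamma k-g(m-k)/2}\le n^{-D}e^{\gamma m}\rho^{k-m}\qquad(\ell\le k\le m).\tag{14}$$

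Next, $\gamma\ge\sigma s^2$ implies that $14s\sqrt j-\gamma j\le49/\sigma$ for all $j\ge0$. Taking $j=m-k$ gives

$$\sum_{k=1}^mN_k\le Q_0e^{\gamma m},\qquad Q_0=n\exp\bigl(49/\sigma+7+7\ell/(4B)+\Lambda\bigr)=n^{O(1)}.\tag{15}$$

It is important that $Q_0$ does not depend on $Q$.

**Lemma 3.** *The search succeeds with probability at most $\alpha^\ell\omega$. If $\omega\le6/K$, its expected work is at most*

$$W=(Q_0+16\alpha n^{3-D}Q)\,e^{\gamma m}.\tag{16}$$

**Proof.** By (11), a call at a node $t$ of depth $k\ge\ell$ succeeds with probability at most $h(t)/\theta_k$. The search can succeed only if some call at depth $\ell$ does. This has probability at most

$$N_\ell h(v)/\theta_\ell=\omega N_\ell q_\ell\le\omega e^{\gamma\ell}\le\omega\alpha^\ell.$$

The moves of Step S1 are counted by (15). For $\ell\le k<m$, a node $t$ of depth $k$ is flagged with probability at most $q_k+r_kh(t)/\theta_{k+1}$. By (10), the expected work of its Step S4 is therefore at most

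$$2Q\rho^{m-k}\Bigl(q_k+\frac{r_kh(t)}{\theta_{k+1}}+\frac{\alpha n^2Kh(t)}{\theta_k}\Bigr).$$

Sum this over the calls at depth $k$ and take expectations. By (14), the result is at most

$$2Q\rho^{m-k}\bigl(N_kq_k+\omega N_{k+1}q_{k+1}+\alpha n^2K\omega N_kq_k\bigr)\le2Qn^{-D}e^{\gamma m}(1+\rho+6\alpha n^2).$$

The last factor is at most $8\alpha n^2$, and there are at most $n$ depths. ∎

The factor $K$ has cancelled in this calculation. An accurate estimate may cost $K$ times as much as a rough one, but the nodes that call for it are correspondingly rare.

**Lemma 4.** *If $\tau\le h(v)\le e\tau$, the search succeeds with probability at least $2/J$.*

**Proof.** Give a node $t$ of depth $k$ the coordinate $x=\ln(h(t)/\tau)+gk$. A move adds $y=\ln X+g$ to the coordinate, where $X$ is admissible; so $|y|\le2\lambda$. We shall bound the probability of success from below by a function of $x$ adapted to the corridor $12a_k\le x\le14a_k$.

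Let $U(z)=z-\nu$ for $z\le\nu$, and $U(z)=\nu\ln(z/\nu)$ for $z\ge\nu$. Then $U(z)\le z$ and $U'(z)=\nu/\max(z,\nu)$, and $0\le-U''\le(U')^2/\nu$ except at $z=\nu$. Put

$$f_k(x)=U\bigl(2(x-12a_k)\bigr)+U\bigl(s(14a_k-x)\bigr)-s(14a_k-x),\qquad\varphi_k(x)=n^{-2\nu-1}e^{f_k(x)}.\tag{17}$$

The last two terms of $f_k$ have a nonpositive sum. At any node we have $x\le1+2\lambda n$, so the first term is at most $2\nu\ln n$. It is also at most $2(x-12a_k)$. Since (13) gives $q_k(h(t)/\theta_k)^2=\exp(2x-24a_k+g(m-k)/2)$, it follows that

$$\varphi_k(x)\le1/n,\qquad\varphi_k(x)\le n^{-2\nu-1}q_k\bigl(h(t)/\theta_k\bigr)^2.\tag{18}$$

We claim that, for $k<m$,

$$r_k\,E\varphi_{k+1}(x+y)\ge(1+4/n)\,\varphi_k(x).\tag{19}$$

Suppose that $0\le b\le2$ and $|u|\le R$. Since $\nu\ge4R$, the derivative $U'$ is at most $2U'(bz)$ between $bz$ and $b(z+u)$. Taylor's formula then gives

$$U\bigl(b(z+u)\bigr)\ge U(bz)+\xi u-2R^2\xi^2/\nu,\qquad\text{where }\xi=bU'(bz).\tag{20}$$

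Apply (20) to the two occurrences of $U$ in (17), with $u=y-12\Delta_k$ and $u=14\Delta_k-y$ respectively. Call the two slopes $\xi_1\in(0,2]$ and $\xi_2\in[0,s]$, and let $d=\xi_1-\xi_2\in[-s,2]$. We obtain

$$f_{k+1}(x+y)-f_k(x)\ge(s+d)y-14s\Delta_k-14(\xi_1+\xi_2)|\Delta_k|-2R^2(\xi_1+\xi_2)^2/\nu.$$

One of the numbers $x-12a_k$ and $14a_k-x$ is at least $a_k$, so one of the slopes is at most $\nu/a_k$. Thus $\xi_1+\xi_2\le|d|+2\nu/a_k$, and the last two terms subtracted above total at most

$$14|d\Delta_k|+\frac{28\nu|\Delta_k|}{a_k}+\frac{4R^2d^2}\nu+\frac{16R^2\nu}{a_k^2}\le\sigma d^2+\delta_k.$$

Here we have used $14|d\Delta_k|\le\sigma d^2/2+98\Delta_k^2/\sigma$, $\;2|\Delta_k|/a_k\le\Delta_k^2+a_k^{-2}$, and $4R^2/\nu\le\sigma/2$. The number $d$ does not depend on $y$, so (8) yields

$$Ee^{f_{k+1}(x+y)}\ge\exp\bigl(f_k(x)-\gamma-14s\Delta_k-\delta_k\bigr).$$

This proves (19).

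We now show, by downward induction on $k$, that Algorithm S succeeds at $t$ with probability at least $\varphi=\varphi_k(x)$.

First suppose that $k\ge\ell$ and $h(t)\le n\theta_k$. The node is flagged with probability at least $q_k$. By (11) and (18), the probability of success is at least

$$\frac{q_kh(t)}{(n+2)\theta_k}\ge n^{-2\nu}\,\frac{q_kh(t)}{\theta_k}\ge\varphi.$$

In every other case, a flagged node succeeds with probability at least $n/(n+2)$. If $k=m$ the node is certainly flagged, and $n/(n+2)\ge1/n\ge\varphi$. If $k<m$, the number of successful calls in Step S1 is a Poisson variable. By induction and (19), its mean is at least $z=(1+4/n)\varphi$. So the node is flagged with probability at least $1-e^{-z}\ge z/(1+z)$. Since $\varphi\le1/n$, the probability of success is at least

$$\frac{(1+4/n)\,\varphi}{(1+2/n)(1+1/n+4/n^2)}\ge\varphi\qquad(n\ge8).$$

This completes the induction.

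At $v$ we have $a_0=1$ and $0\le x\le1$, so $f_0(x)\ge-24-2\nu$. Hence $\varphi_0(x)\ge2/J$ for large $n$. ∎

## 5. The complete method.

We can now fix $Q=2(n+n^{2\nu+6}Q_0)=n^{O(1)}$. Algorithm R finds a rough value for a node $v$ of height $m>\ell$, using the search with parameter $s$.

**Step R1.** [Find the scale.] Walk from $v$ to a terminal node, and let $C$ be its value. The *candidates* are the numbers $\tau=Ce^i$, where $i$ is an integer and $|i|\le\lambda n+1$.

**Step R2.** [Test.] For each candidate perform $n^2$ trials. A trial consists of $J$ searches, and it is abandoned if it would need more than $8JW$ moves in all, with $W$ as in (16). The trial is *positive* if some search succeeds or if it is abandoned.

**Step R3.** [Choose.] Return the largest candidate $\hat\tau$ for which more than half of the trials are positive. If there is none, return $\hat\tau=C$.

**Lemma 5.** *Suppose that guides exist for heights $1,\dots,m-\ell$. Then Algorithm R makes at most $Qe^{\gamma m}$ moves. With probability at least $1-(2\lambda n+3)e^{-n^2/8}$ its answer satisfies*

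$$h(v)/e\le\hat\tau\le Ke^{gm}h(v)/6.\tag{21}$$

**Proof.** There are at most $2\lambda n+3$ candidates. So for large $n$ the work is at most

$$n+n^{2\nu+6}W\le\bigl(n+n^{2\nu+6}Q_0+16\alpha Q/n\bigr)e^{\gamma m}\le Qe^{\gamma m}.$$

Since $\alpha^{-n}\le C/h(v)\le\alpha^n$, some candidate satisfies $\tau\le h(v)\le e\tau$. By Lemma 4, each of its trials is positive with probability at least $1-e^{-2}>\frac34$.

A candidate exceeding the right side of (21) has $\omega\le6/K$. By Lemma 3, one of its $J$ searches succeeds with probability at most $6J\alpha^\ell/K=\frac18$. By Lemma 3 and Markov's inequality, the trial is abandoned with probability at most $\frac18$. So each of its trials is positive with probability at most $\frac14$.

For each of the candidates just considered, Hoeffding's inequality shows that the majority is wrong with probability at most $e^{-n^2/8}$. If none of these majorities is wrong, (21) holds. ∎

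**Corollary 1.** *Guides exist for all heights $m\le n$.*

**Proof.** If $m\le\ell$, one walk to a terminal node is a guide, because $EC=h(v)$ and $1/C\le\alpha^\ell/h(v)$.

If $m>\ell$, proceed by induction and run Algorithm R with $s=\frac12$. It makes at most $Q\rho^m$ moves. Even when (21) fails, both $\hat\tau/h(v)$ and its reciprocal are at most $e\alpha^{2n}$, and the probability of failure is $o(\alpha^{-2n})$. Hence $E\hat\tau\le Kh(v)/3$ and $E(1/\hat\tau)\le3/h(v)$ for large $n$. The number $\hat h=3\hat\tau/K$ satisfies (9). ∎

**Theorem 1.** *Fix $\alpha>1$. There is an algorithm with the following property. Given $\alpha$, $n\ge2$, $0<\varepsilon\le1$, and a tree $T$ of height at most $n$ with nonnegative costs satisfying (1), it returns a number $Z$ such that*

$$EZ=\mathrm{cost}(T),\qquad\mathrm{var}(Z)\le\varepsilon^2\,\mathrm{cost}(T)^2,$$

*after at most $n^{O(1)}\rho^n/\varepsilon^2$ moves on the average.*

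**Proof.** Obtain $\hat h$ from the guide at the root, then run Algorithm G at the root with $\eta=\varepsilon^2\hat h$. By Lemma 2, the conditional mean of $Z$ given $\hat h$ is $\mathrm{cost}(T)$, and its conditional variance is at most $\varepsilon^2\hat h\,\mathrm{cost}(T)$. The first inequality of (9) gives the bound on the variance. The second, with (10), bounds the expected work by $Q\rho^n(3+2\alpha n^2K^2/\varepsilon^2)$. ∎

**Theorem 2.** *Under the same assumptions on $\alpha$, $n$ and $T$, and for any $F\ge2$, a number $Y$ satisfying*

$$Y\le\mathrm{cost}(T)\le FY\tag{22}$$

*with probability at least $\frac34$ can be found in at most $n^{O(1)}M_n(F)$ moves on the average.*

**Proof.** If $F\le K$, use Theorem 1 with $\varepsilon=\frac16$, and let $Y=3Z/4$. Chebyshev's inequality gives (22). The work is within the stated bound because $\rho^n\le\sqrt K\,M_n(F)$.

If $F>K$, choose $s\in[0,\frac12]$ so that $g=\min\bigl(n^{-1}\ln(F/K),\,-\Phi'(0)\bigr)$. Run Algorithm R at the root, and let $Y=6\hat\tau/(Ke^{gn})$. Since $Ke^{gn}\le F$, inequality (21) implies (22). Either $e^{gn}=F/K$ or $s=0$, so in both cases the work is at most

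$$Qe^{\gamma n}=Qe^{-n\Phi(s)}(F/K)^{-s}\le Q\sqrt K\,M_n(F).\qquad∎$$

The function $M_n(F)$ decreases from $\rho^n$ at $F=1$ to $1$ at $F=\kappa^n$. The two theorems therefore cover the whole range from high accuracy to polynomial work.

## 6. Lower bounds.

The example of Section 1 can be adapted to every $\alpha$ and every accuracy.

**Theorem 3.** *Fix $\alpha>1$. There is a constant $c>0$ such that the following statements hold for all large $n$. Consider a randomized algorithm that is correct with probability at least $\frac34$ on every tree of height $n$ with nonnegative costs satisfying (1).*

(a) *If correctness means (22), where $F\ge2$, then on some such tree the algorithm inspects at least $cM_n(F)$ terminal nodes on the average.*

(b) *If correctness means relative error at most $\varepsilon$, where $0<\varepsilon\le\frac13$, then on some such tree it inspects at least $c\rho^n/\varepsilon^2$ terminal nodes on the average.*

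*This is true even if the probabilities are uniform, the shape of the tree is given, and any node may be inspected at any time.*

**Proof.** A *block* is a complete $n$-ary tree of height $m\le n$, with uniform probabilities and nonterminal costs zero. In a *plain* block all terminal costs are $1$. We next define a random *loaded* block, depending on $s\in[0,\frac12]$ and $A>0$.

Let $X$ equal $\alpha/(1-z+z\alpha)$ with probability $z$, and $1/(1-z+z\alpha)$ otherwise. Then

$$\ln EX^s=\ln(1-z+z\alpha^s)-s\ln(1-z+z\alpha).$$

By Lemma 1(a) the minimum over $z\in[0,1]$ is $\Phi(s)$, and the derivative with respect to $z$ has absolute value at most $\alpha-1$. We can therefore choose $z$ to be a multiple of $1/n$ with $\ln EX^s\le\Phi(s)+\alpha/n$.

Independently at each nonterminal node, give the larger value of $X$ to a uniformly random set of $zn$ successors, and the smaller value to the rest. Let $L(t)$ be the product of these factors on the path to $t$. Give a terminal node $t$ the cost $\max(1,AL(t))$.

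The subtree at a node $t$ of height $j$ has cost $n^jE\max(1,AL(t)L_j)$, where $L_j$ is a product of $j$ independent copies of $X$. This expression is nondecreasing in $L(t)$, and it grows by a factor at most $\alpha$ when $L(t)$ is multiplied by $\alpha$. Hence every loaded block satisfies (1), and its total cost does not depend on the random choices.

Call a terminal node *exceptional* if its cost is not $1$. A fixed terminal node is exceptional with probability

$$\pi=\Pr(AL_m>1)\le A^sEL_m^s\le e^\alpha A^se^{m\Phi(s)}.\tag{23}$$

(a) Take $m=n$ and $A=2F$, and let $s$ attain the maximum in (4). Then $\pi\le2e^\alpha/M_n(F)$. The plain block costs $n^n$ and the loaded block costs at least $2Fn^n$, so no answer is correct for both.

Run the algorithm on the two blocks with the same random numbers. The runs must differ with probability at least $\frac12$. They differ only if the run on the plain block inspects a node that is exceptional in the loaded block, and that run is independent of the loading. Its expected number of inspections is therefore at least $1/(2\pi)$.

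(b) Take $m=n-1$, $s=\frac12$, and $A=\min(1,\alpha-1)$. If $\varepsilon>A/80$, the result follows from (a) with $F=2$, on dividing the answer by $1+\varepsilon$. So assume that $\eta=20\varepsilon/A\le\frac14$.

By (23), $\pi=O(\rho^{-n})$. The average terminal cost in a loaded block is

$$\mu=1+A-E\min(1,AL_m),$$

and $E\min(1,AL_m)\le EL_m^{1/2}=O(\rho^{-n})$. Thus $1+A/2\le\mu\le1+A\le\alpha$ for large $n$.

Attach $\lceil80/\eta^2\rceil$ blocks to a root of cost zero, with uniform probabilities. Load each block independently with probability $p$, where $p$ is either $p_0=\frac14$ or $p_1=\frac14+\eta$. Every resulting tree satisfies (1).

By Chebyshev's inequality, the fraction of loaded blocks is within $\eta/4$ of $p$ with probability at least $\frac{19}{20}$. On this event the average terminal costs under $p_0$ and $p_1$ lie in two ranges that are at least $A\eta/4=5\varepsilon$ apart, and they are at most $2$. A correct answer then determines $p$.

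Let $I/20$ be the largest expected number of inspections on these trees, and stop the algorithm if it would exceed $I$ inspections. It still determines $p$ with probability at least $\frac34-\frac1{20}-\frac1{20}=\frac{13}{20}$ under each hypothesis. So the two distributions of its observations have total variation distance at least $\frac3{10}$. By Pinsker's inequality, their Kullback–Leibler divergence exceeds $\frac16$.

We bound this divergence one inspection at a time, conditioning on the algorithm's random numbers and on the earlier answers. If the block being inspected has already shown an exceptional node, it is known to be loaded. The next answer then has the same distribution under both hypotheses.

Otherwise, let $b$ be the probability that a loaded block has an exceptional node among those already inspected in this block. Let $a\le\pi$ be the probability that it has none there but the new node is exceptional. The conditional probability of an exceptional answer is

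$$\chi(p)=\frac{pa}{1-pb},$$

and the distribution of the answer, given that it is exceptional, does not depend on $p$. We have $a/4\le\chi(p_0)\le\frac13$, and $0\le\chi'(p)\le4a$ for $p\le\frac12$. This inspection contributes nothing to the divergence if $a=0$, and otherwise it contributes at most

$$\frac{(\chi(p_1)-\chi(p_0))^2}{\chi(p_0)(1-\chi(p_0))}\le96\,a\eta^2\le96\,\pi\eta^2.$$

By the chain rule, $96I\pi\eta^2\ge\frac16$. Hence $I/20\ge c\rho^n/\varepsilon^2$. ∎

The average of $36$ independent estimates, each unbiased with relative variance at most $\varepsilon^2$, has relative error at most $\varepsilon/3$ with probability at least $\frac34$. So part (b) shows that Theorem 1 is optimal up to its polynomial factor for every $\varepsilon\le1$. Part (a) shows the same for Theorem 2.

## 7. Some limitations.

The constants in (12) were chosen to keep the proof short, and the resulting power of $n$ is enormous. We have made no computational experiments, and we do not claim that Algorithm R competes with simple averaging at practical heights. We have also counted only moves, treating arithmetic and the generation of random numbers as free.

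The upper bounds hold for trees of any degree. The trees of Theorem 3 have degree $n$, except that in part (b) the root has degree of order $\varepsilon^{-2}$. For a restricted class, such as binary trees, the best rate may be smaller than $\rho$.

It remains open to find the exact power of $n$ in Theorems 1 and 2, and to reach the same rates when $\alpha$ is not known in advance.
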